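# How Many Patches Can Be Glued? Optimal Embedding and Clustering from Patchwork Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In patchwork learning, a noisy low-rank data matrix is observed only on certain blocks, and all samples must be embedded in one latent space. Known guarantees for sequential alignment of the blocks deteriorate as their number grows, in the case of clustering exponentially. For Gaussian noise and well-conditioned factors, we determine the minimax embedding risk up to a constant, including its dependence on the rank. The blocks may be connected in any way, and their contribution to the risk is an average effective resistance. A polynomial-time estimator attains this risk. On a chain, it does so until the number of patches is within a squared logarithm of the point where every estimator fails. We deduce that patchwork data can be clustered with the error exponent of a classifier that knows the centroids. The main tool is a method for synchronising invertible matrices over a weighted graph.

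## 1. Introduction

Large datasets are often assembled from pieces. An imaging session records only some of the neurons in a tissue, and a hospital measures only some of the clinical variables of interest. Principal component analysis embeds the samples of each piece in a low-dimensional space, but each embedding is determined only up to an invertible linear map. To compare samples from different pieces, one has to estimate these maps from the overlaps.

The following *chain* will be our running example. There are $M\ge2$ disjoint sets of $n$ features. Each set is measured on $n$ samples of its own, and each consecutive pair of sets is also measured on $m\le n$ shared samples. Samples at opposite ends are related only through $M-1$ noisy changes of coordinates.

Sequential alignment was analysed by Bishop and Yu [3]. The Cluster Quilting method of Zheng, Chang and Allen [19] uses it to cluster the samples. Their separation condition contains a factor $\prod_{l=2}^M(1+1.1/\gamma_l)$ with $\gamma_l\le1$, which is at least $2.1^{M-1}$. They attribute this growth to the observation pattern itself. They also note that their misclustering bound decays only as the inverse square of the separation, whereas the decay is exponential for complete data [10]. Zheng and Tang [21] obtain entrywise bounds along a chain under a condition that, in their simplest setting, restricts its length to $O(\sqrt m)$. Liu, Tian and Tang [9] treat blocks with weak and unequal signals. Global synchronisation for blockwise data has been proposed by Zheng, De and Kunisky [20]. We claim no novelty for that general idea, and we measure our estimator against minimax lower bounds rather than against their bounds.

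### This Paper

The samples are partitioned into groups indexed by $a$, and the features into groups indexed by $b$. Each group $v$ has size $n_v\ge r$. Let $Q$ be the quiver (directed graph) whose vertex set $Q_0$ consists of all groups, with an edge $e:b\to a$ whenever the block $a\times b$ is observed. We assume that $Q$ is connected as an undirected graph. The data are
$$Y_e=U_aV_b^\top+\sigma G_e ,$$
where $U_a\in\mathbb R^{n_a\times r}$, $V_b\in\mathbb R^{n_b\times r}$, and all entries of all $G_e$ are independent standard Gaussians. The rank $r$ and noise level $\sigma>0$ are known. For $\kappa\ge2$, the class $\mathcal M_\kappa$ consists of the pairs $(U,V)$ for which the singular values of every $U_a/\sqrt{n_a}$ and $V_b/\sqrt{n_b}$ lie in $[1/\kappa,\kappa]$. The factors need not be random or incoherent.

Given a probability vector $\pi$ on the sample groups, the loss of an embedding $\widehat U$ is
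$$\mathcal L_\pi(\widehat U,U)=\min_{H\in\mathbb R^{r\times r}}\sum_a\frac{\pi_a}{n_a}\,\|\widehat U_aH-U_a\|_F^2 .$$
When $\pi_a\propto n_a$, this is the squared alignment-adjusted error of [9], per sample. It never exceeds $\kappa^2r$. We ask two questions.

> *How does the best achievable embedding error depend on the patches, and how many patches can be glued?*
>
> *Does clustering require separation exponential in the number of patches, and can the exponential misclustering rate be recovered?*

Give the edge $b\to a$ the conductance $c_e=n_an_b$, and let $R(u,v)$ denote effective resistance. Let $d_a=\sum_{b\sim a}n_b$ be the number of features observed on a sample of group $a$. Set
$$R_\pi=\sum_{a,a'}\pi_a\pi_{a'}R(a,a'),\qquad D_\pi=\sum_a\frac{\pi_a}{d_a},$$
$$R_*=\max\Big\{\max_{u,v}R(u,v),\ \max_e c_e^{-1}\Big\},\qquad N=2+r+\sum_ec_e .$$
Our hypotheses involve a small constant $c_0$:

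- **(A)** Every vertex has a neighbour $v$ with $\sigma^2\le c_0n_v$.
- **(B)** $r\sigma^2R_*\log^2N\le c_0$.

Condition (A) is local. It lets principal component analysis work on large blocks, and it permits thin overlaps. Only (B) concerns the global pattern.

### Summary of Results

Unless stated otherwise, $c,C>0$ depend only on $\kappa$ and may change from line to line. The constant $c_0$ is chosen sufficiently small after all others.

**Theorem (I).** *Under (A) and (B), there is a randomised polynomial-time estimator such that, for all $(U,V)\in\mathcal M_\kappa$ and all $\pi$,*
$$\mathbb E\,\mathcal L_\pi(\widehat U,U)\le C\sigma^2\,(r^2R_\pi+rD_\pi).$$

Write $\mathfrak R_\pi=\inf_{\widehat U}\sup_{\mathcal M_\kappa}\mathbb E\,\mathcal L_\pi$ for the minimax risk. Write $\mathcal E(f)=\sum_{e:b\to a}c_e(f_a-f_b)^2$ for the Dirichlet energy.

**Theorem (II).**

1. *If (A) and (B) hold and every $n_a\ge2r$, then $\mathfrak R_\pi\ge c\,\sigma^2(r^2R_\pi+rD_\pi)$.*
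2. *Without these hypotheses, every non-constant $f:Q_0\to[0,1]$ gives*
$$\mathfrak R_\pi\ge c\operatorname{Var}_\pi(f)\min\{r^2\sigma^2/\mathcal E(f),\ r\}.$$

Suppose that $r\sigma^2R(a,a')\ge1$, and let $\pi$ be uniform on $\{a,a'\}$. Taking $f$ to be the unit voltage between $a$ and $a'$ gives $\mathfrak R_\pi\ge cr$, the order of the trivial bound. So (B) is necessary up to $\log^2N$ whenever $R_*$ is comparable to $\max_{a,a'}R(a,a')$.

Consider the chain with $m\ge2r$, $\sigma^2\le c_0n$ and $\pi_a\propto n_a$. Here $Q$ is a tree, and $R_*\asymp R_\pi\asymp M/(mn)$. Therefore
$$\mathfrak R_\pi\asymp\sigma^2\Big(\frac rn+\frac{r^2M}{mn}\Big)\qquad\text{whenever}\qquad M\le\frac{c\,mn}{r\sigma^2\log^2N}.$$
A function that increases linearly along the chain has $\operatorname{Var}_\pi(f)\asymp1$ and $\mathcal E(f)\asymp mn/M$. Hence $\mathfrak R_\pi\asymp r$ once $M\ge mn/(r\sigma^2)$.

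For clustering, suppose that the $p$ rows of $U$ take $K\ge2$ distinct values $\theta_1,\dots,\theta_K$, each at least $\beta p$ times. As in [19], assume that $\max_k|\theta_k|\le L\min_{k\ne l}|\theta_k-\theta_l|$. The separation visible to group $a$ is given by
$$\Delta_a^2=\min_{k\ne l}\sum_{b\sim a}|V_b(\theta_k-\theta_l)|^2 .$$

**Theorem (III).** *Fix $\gamma\in(0,1)$, and assume (A) and (B) with $c_0=c_0(\kappa,L,\beta,\gamma)$. There are a randomised polynomial-time algorithm and an event $\mathcal G$ of probability at least $1-N^{-10}$ such that the fraction $\mathrm{err}$ of mislabelled samples, minimised over permutations of the labels, satisfies*
$$\mathbb E[\mathrm{err}\cdot1_{\mathcal G}]\le K\sum_a\frac{n_a}p\exp\Big(-(1-\gamma)\frac{\Delta_a^2}{8\sigma^2}\Big).$$

The exponent $\Delta_a^2/8\sigma^2$ is that of the Bayes test between two *known* centroids at distance $\Delta_a$. On the chain, the separation within a patch need only exceed a constant multiple of $\sigma$, for all $M$ in the range displayed above. Thus the exponential factor in [19] is not forced by the pattern.

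Our noise model is narrower than those of [9, 19, 21], which allow sub-Gaussian entries. We also require every group to be well conditioned, and we do not claim that (B) is necessary for clustering.

Both upper bounds rest on Theorem 2.3, which synchronises invertible matrices over an arbitrary weighted graph. Resistance is known to describe Cramér–Rao bounds for rotations [4] and the risk for additive matrices [5]; see [5, 7] for rank one and [1] for synchronisation on grids. The difficulty here is that the matrices do not commute, and the paths in $Q$ may be too long for any single one to be useful.

### Outline

In §2 we reduce the problem to synchronisation. In §3 we find an order in which to insert the edges. The algorithm and its deterministic estimates are in §4, and its probabilistic analysis is in §5. Theorems (I) and (II) are proved in §6, and Theorem (III) in §7. Standard tools are collected in the Appendix.

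## 2. From Patches to Quiver Representations

For a single matrix, $\|\cdot\|$ is the operator norm. An edge $e$ has source $s(e)$ and target $t(e)$, abbreviated to $s$ and $t$ in subscripts. Fix an accuracy $0<\varepsilon\le1/50$, on which $c_0$ may depend. For a sufficiently small $c_1=c_1(\kappa)$, put
$$q_\varepsilon=\exp\Big(-\frac{c_1\varepsilon^2}{r\sigma^2R_*\log N}\Big).$$
Condition (B) gives $q_\varepsilon\le N^{-c_1\varepsilon^2/c_0}$.

We use a standard splitting of Gaussian observations (see [8]). Suppose $Y\sim\mathcal N(\mu,\sigma^2)$, and let $\alpha_k>0$ sum to one. Draw independent $G_k\sim\mathcal N(0,\sigma^2/\alpha_k)$. Computing covariances shows that the variables $Y+G_k-\sum_l\alpha_lG_l$ are independent, with laws $\mathcal N(\mu,\sigma^2/\alpha_k)$. We thus obtain three independent copies $Y^1,Y^2,Y^3$ of the data, each with noise variance $3\sigma^2$.

**Lemma 2.1.** *Assume (A) and (B). From $Y^1$ one can compute matrices $P_v\in\mathbb R^{n_v\times r}$ with orthonormal columns such that the following holds with probability at least $1-q_\varepsilon$. For every $v$ and every $y$ in the column space of the factor ($U_v$ or $V_v$) at $v$, we have $|y-P_vP_v^\top y|\le\varepsilon|y|$.*

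*Proof.* Suppose $X$ has rank $r$, and $P$ holds the top $r$ left singular vectors of $X+E$. Then $\|(I-PP^\top)X\|\le2\|E\|$. So the stated inequality holds on the column space of $X$ whenever $2\|E\|\le\varepsilon\sigma_r(X)$.

Call $v$ *large* if $\sigma^2\le c_0n_v$. For each $v$, choose an edge $e$ joining it to a large neighbour $u$. Transposing if necessary, regard $Y_e^1$ as an $n_v\times n_u$ matrix. If $v$ is large, let $P_v$ hold the top $r$ left singular vectors of $Y_e^1$. Otherwise use $Y_e^1P_u$. In the second case $P_u$ is independent of $Y_e^1$, because it was computed from an edge with two large ends.

In both cases the signal has $r$-th singular value at least $\sqrt{c_e}/(2\kappa^2)$, provided in the second case that the conclusion holds at $u$. By Fact A.1, the noise has norm at most $\sqrt3\,(2\sqrt{c_0}+y\sigma\sqrt{R_*})\sqrt{c_e}$ with probability at least $1-e^{-y^2/2}$. Take $y=\varepsilon/(14\kappa^2\sigma\sqrt{R_*})$ and sum over the vertices, using (B). ∎

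Condition on $Y^1$ lying in this event, and define
$$g_a=P_a^\top U_a/\sqrt{n_a},\qquad g_b=\big(V_b^\top P_b/\sqrt{n_b}\big)^{-1}.$$
These matrices and their inverses have norm at most $2\kappa$.

**Definition 2.2.** The **patch representation** of $Q$ places $\mathbb R^r$ at each vertex and the map $A_e=P_a^\top Y_e^2P_b/\sqrt{c_e}$ on each edge $e:b\to a$.

The entries of $A_e-g_tg_s^{-1}$ are independent $\mathcal N(0,3\sigma^2/c_e)$ variables. Without noise we would have $A_eg_s=g_t$, so that the columns of $(g_v)$ would be sections of the representation. Describing compatible, locally selected features as sections of a quiver representation is due to Sumray, Harrington and Nanda [13].

Fix a root $o\in Q_0$. Replacing $(U,V)$ by $(Ug_o^{-1},Vg_o^\top)$ preserves $UV^\top$ and replaces $g_v$ by $g_vg_o^{-1}$. It changes $\kappa$, $L$ and the loss by factors that depend only on $\kappa$. In the analysis we may therefore assume that $g_o=I$.

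**Theorem 2.3.** *Let $Q$ be any connected quiver with no loops, at least two vertices, and conductances $c_e\ge1$. Suppose we observe $A_e=g_tg_s^{-1}+\sigma c_e^{-1/2}G_e$, where the $G_e$ are independent standard Gaussian $r\times r$ matrices, $g_o=I$, and $\|g_v^{\pm1}\|\le\kappa$. Assume (B). A randomised polynomial-time algorithm returns complex matrices $x_v$ such that, for an event $\mathcal G$ of probability at least $1-q_\varepsilon$, the errors $h_v=g_v^{-1}x_v$ have the following properties.*

1. *On $\mathcal G$, we have $\|h_v-I\|\le\varepsilon$ for all $v$.*
2. *Let $v\in Q_0$, and let $\alpha$ be a probability vector on $Q_0$. Suppose that*
$$\sum_u\alpha_u\|\eta_u-\eta_v\|_F\le\ell\,\Big(\sum_ec_e\|\eta_t-\eta_s\|_F^2\Big)^{1/2}$$
*for every $\eta:Q_0\to\mathbb C^{r\times r}$. Then*
$$\mathbb E\Big[\Big\|\sum_u\alpha_uh_uh_v^{-1}-I\Big\|_F^2\,1_{\mathcal G}\Big]\le Cr^2\sigma^2\ell^2 .$$

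The next three sections prove this theorem and work in its setting.

## 3. An Order for the Edges

We shall build the estimate one edge at a time. This requires every intermediate network to have small resistance, which can fail badly for an arbitrary order. Set
$$\rho=14R_*\log_2|Q_0| .$$

**Proposition 3.1.** *The edges of $Q$ can be ordered in polynomial time so that each initial segment forms a connected network which contains $o$ and has all effective resistances at most $\rho$.*

*Proof.* Let $Q'\ne Q$ be a connected subnetwork containing $o$. Let $\partial$ be the nonempty set of its vertices that meet an edge outside $Q'$. We claim that some $v\in\partial$ satisfies
$$R_{Q'}(o,v)\le3R_*(1+\log_2|Q_0|).\tag{1}$$
Given the claim, start from $\{o\}$ and repeatedly add an unused edge at such a vertex. A new vertex has resistance at most $R_*(4+3\log_2|Q_0|)\le\rho/2$ to the root, and later edges cannot increase this. The triangle inequality then gives the proposition.

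To prove (1), we may assume $o\notin\partial$. We use Fact A.2 throughout. The random walks on $Q'$ and $Q$ agree until they hit $\partial$. So for $u\in Q'\setminus\partial$, the effective conductance in $Q'$ satisfies $\mathcal C(u,\partial)\ge1/R_*$.

Fix $v\in\partial$. Let $f$ be the voltage in $Q'$ of the unit current from $v$ to $o$, with $f_o=0$. Then $f_v=R_{Q'}(o,v)$, and $f$ changes by at most $1/c_e\le R_*$ across each edge $e$.

For $u\notin\partial$, let $F_u=\{f\ge f_u+2R_*\}$, and let $\psi$ be $(f-f_u)/(2R_*)$ truncated to $[0,1]$. Truncation is monotone and 1-Lipschitz, so
$$\mathcal C(u,F_u)\le\sum_{e\in Q'}c_e(\psi_t-\psi_s)^2\le\frac1{2R_*}\sum_{e\in Q'}c_e(\psi_t-\psi_s)(f_t-f_s)=\frac{\psi_v-\psi_o}{2R_*}\le\frac1{2R_*}.$$
Decompose the walk into excursions from $u$. The probability of reaching $F_u$ no later than $\partial$ is then at most $\mathcal C(u,F_u)/\mathcal C(u,\partial)\le1/2$.

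On first entering $F_u$, the walk is at voltage at most $f_u+3R_*$. A walk from $o$ that first meets $\partial$ at $v$ must therefore complete at least $\lfloor f_v/3R_*\rfloor$ such climbs in succession. By the strong Markov property, this has probability at most $2^{-\lfloor f_v/3R_*\rfloor}$. Some $v\in\partial$ is met first with probability at least $1/|Q_0|$, and this vertex satisfies (1). ∎

## 4. Balanced Gauges

Nonlinear functions of the $A_e$ are biased, and parallel paths do not average this bias away. Following Stefanski [12], we remove it by adding imaginary noise. With fresh standard Gaussian matrices $G'_e$, set
$$\widetilde A_e=A_e+\mathrm i\,\sigma c_e^{-1/2}G_e' .$$

### 4.1. Calculus on a Network

Call weights $0\le w_e\le c_e$ *admissible* if their support is a connected network which contains $o$ and has all effective resistances at most $\rho$. Fix such a $w$, with vertex set $Q_0(w)$. Note that $\sum_e w_e\le N$ and $\rho N\ge1$.

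Edge functions carry the norm $\|\omega\|_w^2=\sum_ew_e\|\omega_e\|_F^2$. For a function $\eta$ on $Q_0(w)$ with $\eta_o=0$, put
$$\nabla\eta_e=\eta_t-\eta_s,\qquad\eta^\circ_e=\tfrac12(\eta_t+\eta_s),\qquad\|\eta\|_w=\|\nabla\eta\|_w .$$
Scalar functions obey the product rules
$$\nabla(fg)=f^\circ\nabla g+g^\circ\nabla f,\qquad f^\circ g^\circ=(fg)^\circ-\tfrac14\nabla f\,\nabla g.\tag{2}$$

Let $(\phi_k)$ be a real orthonormal basis of the scalar functions that vanish at $o$. The sum $\sum_k(\phi_k(u)-\phi_k(v))^2$ is the effective resistance between $u$ and $v$. Hence, pointwise,
$$\sum_k\phi_k^2\le\rho,\qquad\sum_k(\phi_k^\circ)^2\le\rho,\qquad\sum_k(\nabla\phi_k)^2\le\rho,\qquad\|\eta_v\|_F\le\sqrt\rho\,\|\eta\|_w .\tag{3}$$
The least-squares potential of an edge function is
$$\Pi\omega=\sum_k\phi_k\sum_ew_e(\nabla\phi_k)_e\,\omega_e .$$
It satisfies $\Pi\nabla=\mathrm{id}$ and $\|\Pi\omega\|_w\le\|\omega\|_w$. We call $\omega$ a *circulation* if $\Pi\omega=0$.

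**Definition 4.1.** A **gauge** is a family of invertible complex matrices $(x_v)_{v\in Q_0(w)}$ with $x_o=I$. Its **residual** on an edge with both ends in $Q_0(w)$ is $\omega_e=x_t^{-1}\widetilde A_ex_s-I$. The gauge is **$w$-balanced** if $\omega$ is a circulation.

This is a discrete form of the Coulomb gauge condition, and we shall solve it by continuation, in the spirit of Uhlenbeck [16]. The residual of the gauge $x(I+\eta)$ is
$$\omega_e(\eta)=\omega_e-(I+\eta_t)^{-1}(D\eta)_e,\qquad(D\eta)_e:=\eta_t(I+\omega_e)-(I+\omega_e)\eta_s .\tag{4}$$
We can rewrite the linear part as
$$D\eta=\nabla\eta+\tfrac12(\nabla\eta\,\omega+\omega\nabla\eta)+\eta^\circ\omega-\omega\eta^\circ .\tag{5}$$

### 4.2. The Commutator Term

We need $\Pi D$ to be close to the identity. The last two terms in (5) contain no gradient of $\eta$, so they can be large even if every $\omega_e$ is small. To control them, define a matrix $T(\omega)$ with $r\times r$ blocks
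$$T(\omega)_{kl}=\sum_ew_e(\nabla\phi_k)_e(\phi_l^\circ)_e\,\omega_e .$$
Below, $\omega^\top$ denotes the edgewise transpose, without conjugation.

**Lemma 4.2.** *If $\omega$ is a circulation, then $T(\omega)^\top=-T(\omega^\top)$ and*
$$\|\Pi D-\mathrm{id}\|\le\max_e\|\omega_e\|+2\|T(\omega)\| .$$

*Proof.* By (2), $T_{kl}+T_{lk}=\sum_ew_e\nabla(\phi_k\phi_l)_e\,\omega_e=0$. This gives the first assertion.

Write $\eta=\sum_l\phi_l\eta_l$. The $k$-th coefficient of $\Pi(\omega\eta^\circ)$ is $\sum_lT_{kl}\eta_l$, and that of $\Pi(\eta^\circ\omega)$ is $-\sum_l\eta_lT_{lk}$. So both functions have norm at most $\|T\|\|\eta\|_w$. Now apply $\Pi$ to (5). ∎

Let $\Lambda$ be a linear map from a finite-dimensional Hilbert space, with orthonormal basis $(\mathbf b_j)$, to a space of matrices. Define
$$|\Lambda|_{\rm row}^2=\sup_{|\zeta|=1}\sum_j|\zeta^\top\Lambda(\mathbf b_j)|^2=\Big\|\sum_j\Lambda(\mathbf b_j)\Lambda(\mathbf b_j)^*\Big\|,\qquad|\Lambda|_{\rm col}=|\Lambda^\top|_{\rm row}.$$
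These are suprema of Hilbert–Schmidt norms. They therefore satisfy the triangle inequality, and $|\Lambda\circ B|_{\rm row}\le|\Lambda|_{\rm row}\|B\|$ for every linear map $B$.

The next lemma is the central estimate. Its second part bounds the fluctuations of $T(\omega)$ in terms of $T(\omega)$ itself, which will let us close a stopping-time argument. Together with Lemma 4.2, it plays the role of Wente's inequality [18] in geometric analysis.

**Lemma 4.3.** *Equip matrix-valued edge and vertex functions with the norm $\|\cdot\|_w$.*

1. *The map $\xi\mapsto T(\xi)$ has row norm at most $\sqrt{r\rho}$.*
2. *If $\max_e\|\omega_e\|\le\lambda$ and $\|T(\omega)\|\le\lambda$, then the maps $\eta\mapsto T(\omega\eta^\circ)$ and $\eta\mapsto T(\eta^\circ\omega)$ have row norm at most $3\lambda\sqrt{r\rho}$.*

*Proof.* Identify a unit vector $(\zeta_k)$ with the $\mathbb C^r$-valued function $\zeta=\sum_k\phi_k\zeta_k$, which has $\|\zeta\|_w=1$. The $(l,j)$ entry of $\zeta^\top T(\xi)$ is
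$$\sum_ew_e\,\phi_l^\circ\,(\nabla\zeta^\top\xi)_j ,$$
where all functions are evaluated at $e$. As a functional of $\xi$, this has squared norm $\sum_ew_e(\phi_l^\circ)^2|\nabla\zeta|^2$. Summing over $l$ and $j$ and using (3) proves the first part.

For a scalar edge function $y$, put $a(y)^2=\sum_l|\sum_ew_e\phi_l^\circ y|^2$. We claim that
$$\Big(\sum_{l,m}\Big|\sum_ew_e\phi_l^\circ\phi_m^\circ\,y\Big|^2\Big)^{1/2}\le2\sqrt\rho\,a(y)+\tfrac14\sqrt\rho\,\|y\|_w .\tag{6}$$
Take coefficients with $\sum_{l,m}|\gamma_{lm}|^2=1$. Set $\psi_l=\sum_m\gamma_{lm}\phi_m$, so that $\sum_l\|\psi_l\|_w^2=1$. By Cauchy–Schwarz and (3), the edge functions $\sum_l\phi_l^\circ\nabla\psi_l$ and $\sum_l\nabla\phi_l\nabla\psi_l$ have norm at most $\sqrt\rho$. The same holds with the roles of $l$ and $m$ exchanged.

By (2), the function $F=\sum_{l,m}\gamma_{lm}\phi_l\phi_m$ therefore has $\|F\|_w\le2\sqrt\rho$, and
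$$\sum_{l,m}\gamma_{lm}\phi_l^\circ\phi_m^\circ=F^\circ-\tfrac14\sum_l\nabla\phi_l\nabla\psi_l .$$
Expanding $F$ in the basis $(\phi_l)$ gives $|\sum_ew_eF^\circ y|\le a(y)\|F\|_w$. Taking the supremum over $\gamma$ proves (6).

Now use the orthonormal basis $\eta=\phi_mE_{ik}$, where $E_{ik}$ is a matrix unit. For both maps, the $(l,j)$ entry to be estimated has the form $\sum_ew_e\phi_l^\circ\phi_m^\circ\,y_{ikj}$.

For the first map, $y_{ikj}=1_{k=j}(\nabla\zeta^\top\omega)_i$. Hence
$$\sum_{i,k,j}a(y_{ikj})^2=r|\zeta^\top T(\omega)|^2\le r\lambda^2,\qquad\sum_{i,k,j}\|y_{ikj}\|_w^2\le r\lambda^2 .$$

For the second map, $y_{ikj}=(\nabla\zeta^{(i)})\,\omega_{kj}$, where $\zeta^{(i)}$ is the $i$-th coordinate of $\zeta$. Applying $T(\omega)$ to the function $\zeta^{(i)}\mathbf e_k$ gives
$$\sum_ja(y_{ikj})^2=|(\zeta^{(i)}\mathbf e_k)^\top T(\omega)|^2\le\lambda^2\|\zeta^{(i)}\|_w^2 .$$
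The sum over $i$ and $k$ is at most $r\lambda^2$. Also, $\sum_{i,k,j}\|y_{ikj}\|_w^2=\sum_ew_e|\nabla\zeta|^2\|\omega_e\|_F^2\le r\lambda^2$.

In both cases, (6) and Minkowski's inequality bound the row norm by $\frac94\lambda\sqrt{r\rho}$. ∎

### 4.3. Continuation

Set $\delta=1/(144\rho\sqrt N)$ and $\mu_0=\delta/(2\sqrt{r\rho})$. Let $e_0$ be an edge with both ends in $Q_0(w)$. Obtain $w'$ by increasing its weight by $\mu\le\mu_0$. For a gauge $x$, define
$$\Psi(\eta)=\eta+\sum_k\phi_k\sum_ew_e'(\nabla\phi_k)_e\,\omega_e(\eta).$$
Its fixed points are exactly those $\eta$ for which $x(I+\eta)$ is $w'$-balanced.

**Lemma 4.4.** *Suppose that all residuals of $x$ have norm at most $1/2$, that $\|\Pi D-\mathrm{id}\|\le1/4$, and that $\|\Pi\omega\|_w\le\delta/4$. Then $\Psi$ is a $\frac12$-contraction of the ball $\|\eta\|_w\le\delta$. If $x$ is $w$-balanced, then the fixed point has norm at most $\delta/2$.*

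*Proof.* On the ball, $\|\eta_v\|\le\delta\sqrt\rho\le1/144$. By (4), we have $\omega(\eta)=\omega-D\eta+\chi(\eta)$, where $\chi_e(\eta)=\eta_t(I+\eta_t)^{-1}(D\eta)_e$.

The matrix $\eta_t(I+\eta_t)^{-1}$ has norm at most $2\delta\sqrt\rho$ and is $4\sqrt\rho$-Lipschitz in $\eta$. Moreover, $\|(D\eta)_e\|_F\le3\sqrt\rho\|\eta\|_w$. So each $\chi_e$ has Lipschitz constant at most $18\rho\delta=1/(8\sqrt N)$.

Let $\psi=\sum_k(\nabla\phi_k)_{e_0}\phi_k$, which has $\|\psi\|_w\le\sqrt\rho$. Then
$$\Psi(\eta)=\Pi\omega+(\mathrm{id}-\Pi D)\eta+\Pi\chi(\eta)+\mu\,\psi\,\omega_{e_0}(\eta).$$
The last three terms have Lipschitz constants at most $1/4$, $1/8$ and $4\mu\rho\le1/72$, which sum to less than $1/2$. Finally,
$$\|\Psi(0)\|_w\le\|\Pi\omega\|_w+\tfrac12\mu\sqrt{r\rho}\le\|\Pi\omega\|_w+\delta/4 .$$
Both assertions follow. ∎

**The algorithm.** Start with $x_o=I$, and process the edges in the order of Proposition 3.1.

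- If an edge brings in a new vertex, give it its full weight $c_e$. Define $x$ at the new vertex by $x_t=\widetilde A_ex_s$.
- Otherwise, raise its weight from $0$ to $c_e$ in $\lceil c_e/\mu_0\rceil$ equal steps. At each step, iterate $\Psi$ from $0$ and replace $x$ by $x(I+\eta)$, where $\eta$ is the limit.

Call each of these updates a *stage*. Since $R_*\le N$, there are at most $N^C$ stages. Their weights do not depend on the data, and they are admissible by Proposition 3.1 and Rayleigh monotonicity. The first kind of update preserves balance, because the new residual is zero.

## 5. Stability under Complex Noise

*Proof of Theorem 2.3.* Put $z_e=(G_e+\mathrm iG_e')/\sqrt2$. Then
$$\widetilde A_e=g_t(I+Z_e)g_s^{-1},\qquad Z_e=\sqrt2\,\sigma c_e^{-1/2}g_t^{-1}z_eg_s .$$
The map $z_e\mapsto Z_e$ has norm at most $\tau/\sqrt{c_e}$, where $\tau=\sqrt2\kappa^2\sigma$. At any stage, the residual can be written in terms of the errors $h_v=g_v^{-1}x_v$ as
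$$\omega_e=h_t^{-1}(I+Z_e)h_s-I .\tag{7}$$
We regard the entire run of the algorithm as a function of $z=(z_e)$.

*Step 1: holomorphy.* We monitor every $Z_e$ and, at every stage, the matrices $h_v-I$ and $T(\omega)$. Suppose that the run is defined up to some stage, and that all matrices monitored so far have norm less than $\varepsilon$. By (7) and Lemma 4.2,
$$\|\omega_e\|\le4\varepsilon\le\tfrac1{10},\qquad\|\Pi D-\mathrm{id}\|\le6\varepsilon\le\tfrac18 .\tag{8}$$
The next stage is then defined, either by Lemma 4.4 or because $\widetilde A_e$ is invertible.

By induction, the set of $z$ under consideration is open, and the next gauge is holomorphic on it. Indeed, the iterates of $\Psi$ are holomorphic in $z$ and converge uniformly. After the last stage, we obtain an open set $\mathcal D$ on which all monitored matrices are holomorphic and have norm less than $\varepsilon$. They all vanish at $z=0$.

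The same induction shows that the subset $\mathcal K\subset\mathcal D$ on which all these norms are at most $\varepsilon/2$ is compact. At each boundary point of $\mathcal K$, one of the norms equals $\varepsilon/2$.

*Step 2: derivatives.* Fix a stage, with weights $w$, and a point of $\mathcal K$. Denote the derivative in the direction $\dot z$ by a dot. Set $\eta_v=h_v^{-1}\dot h_v$ and $\xi_e=h_t^{-1}\dot Z_eh_s$. Since $w_e\le c_e$, we have $\|\xi\|_w\le1.05\,\tau|\dot z|$.

Differentiating (7) gives $\dot\omega=\xi-D\eta$. As $\Pi\omega=0$ throughout $\mathcal D$, the function $\dot\omega$ is a circulation, and so $\Pi D\eta=\Pi\xi$. By (8),
$$\|\eta\|_w\le1.2\,\tau|\dot z| .\tag{9}$$
By (5), we can write
$$\dot\omega=\xi'+\omega\eta^\circ-\eta^\circ\omega,\tag{10}$$
where $\xi'$ is linear in $\dot z$ and $\|\xi'\|_w\le3\tau|\dot z|$. Lemma 4.3, with $\lambda=1/10$, now shows that $\dot z\mapsto T(\dot\omega)$ has row norm at most $5\tau\sqrt{r\rho}$.

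For the column norm, Lemma 4.2 gives $T(\dot\omega)^\top=-T(\dot\omega^\top)$ and $\|T(\omega^\top)\|=\|T(\omega)\|$. The transpose of (10) has the same form as (10), up to signs. So the same bound holds.

This bound also holds for the other monitored matrices. For a unit vector $\zeta$, each of the $r$ entries of $\zeta^\top\dot h_v=\zeta^\top h_v\eta_v$ is a functional of $\dot z$ of norm at most $2\tau\sqrt\rho$, by (3) and (9). The same is true of $\dot h_v^\top$. It is also true of $\dot Z_e$ and $\dot Z_e^\top$, since $1/c_e\le\rho$.

*Step 3: stopping.* Enlarge the probability space so that $z$ is the value at time one of a standard complex Brownian motion $z(t)$. Let $t_*$ be its exit time from $\mathcal K$, capped at one, and set $\mathcal G=\{t_*=1\}$.

If $t_*<1$, then some monitored matrix has norm $\varepsilon/2$ at $z(t_*)$. There are at most $N^C$ such matrices, each with at most $N^2$ rows and columns. Lemma A.3 gives
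$$\mathbb P(\mathcal G^c)\le N^C\exp\Big(-\frac{\varepsilon^2}{200\,\tau^2r\rho}\Big)\le q_\varepsilon ,$$
where (B) absorbs the factor $N^C$. On $\mathcal G$ we have $z\in\mathcal K$, which proves the first assertion.

*Step 4: variance.* At the last stage, $w=c$. The matrix $\Phi=\sum_u\alpha_uh_uh_v^{-1}$ is holomorphic on $\mathcal D$, with $\Phi(0)=I$ and
$$\dot\Phi=\sum_u\alpha_uh_u(\eta_u-\eta_v)h_v^{-1}.$$
By (9), $\|\dot\Phi\|_F\le2\tau\ell|\dot z|$ on $\mathcal K$. Applying Lemma A.3 to each entry gives $\mathbb E\|\Phi(z(t_*))-I\|_F^2\le4r^2\tau^2\ell^2$. Restricting to $\mathcal G$ proves the second assertion. The running time is addressed below. ∎

### 5.1. Remarks on Computation

We count arithmetic operations, and allow polynomial dependence on $N$ and on the logarithm of the inverse numerical tolerance. It remains to check that truncating the fixed-point iterations does not make errors accumulate.

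On $\mathcal G$, suppose that an exact gauge $x$ is replaced by $\widetilde x=x(I+\vartheta)$, where $\max_v\|\vartheta_v\|_F\le N^{-C}$ for a large $C$. Each residual moves by $O(N^{-C})$. The function $\Pi\omega$ and the operator $\Pi D$ move by at most $\sqrt N$ and $2\sqrt{\rho N}$ times this amount. By (8), Lemma 4.4 still applies at $\widetilde x$.

The next exact gauge equals $\widetilde x(I+\widetilde\eta)$ with $\|\widetilde\eta\|_w\le\delta/2+O(N^{1/2-C})\le\delta$. By uniqueness, the iteration based at $\widetilde x$ converges to this same gauge. Attaching a new vertex only copies the value of $\vartheta$ from its neighbour. So logarithmically many iterations per stage suffice. If an inversion fails, which happens only outside $\mathcal G$, the algorithm returns identity matrices.

## 6. The Minimax Risk

### 6.1. The Upper Bound

Apply Theorem 2.3 to the patch representation, with noise level $\sqrt3\sigma$. The estimator is
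$$\widehat U_a=\sum_{b\sim a}\frac{\sqrt{n_b}}{d_a}\,Y^3_{b\to a}P_b\operatorname{Re}x_b .$$
Let $\mathcal G$ be the event on which both Lemma 2.1 and Theorem 2.3 succeed. It is independent of $Y^3$. On this event,
$$\widehat U_a=U_a\operatorname{Re}H_a+\nu_a,\qquad H_a=\sum_{b\sim a}\frac{n_b}{d_a}h_b .\tag{11}$$
Conditionally on the earlier steps, the rows of $\nu_a$ are independent centred Gaussians with covariance at most $(C\sigma^2/d_a)I$.

*Proof of Theorem (I).* Take $\varepsilon=1/50$. The total conductance at $a$ is $n_ad_a$, so $R(a,a')\ge1/(n_ad_a)$ for $a'\ne a$. By Cauchy–Schwarz,
$$\sum_{b\sim a}\frac{n_b}{d_a}\|\eta_b-\eta_a\|_F\le(n_ad_a)^{-1/2}\Big(\sum_ec_e\|\nabla\eta_e\|_F^2\Big)^{1/2}.$$
For $a\ne a'$, the second part of Theorem 2.3 therefore applies to both $H_ah_{a'}^{-1}$ and $H_{a'}h_{a'}^{-1}$, with $\ell=2\sqrt{R(a,a')}$. Subtracting and multiplying by $h_{a'}$ yields
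$$\mathbb E\big[\|H_a-H_{a'}\|_F^2\,1_{\mathcal G}\big]\le Cr^2\sigma^2R(a,a').$$

Let $H_\pi=\sum_a\pi_aH_a$. On $\mathcal G$ we have $\|H_\pi-I\|\le\varepsilon$. Choosing $H=(\operatorname{Re}H_\pi)^{-1}$ in the loss gives
$$\mathcal L_\pi\le C\sum_a\pi_a\|H_a-H_\pi\|_F^2+C\sum_a\frac{\pi_a}{n_a}\|\nu_a\|_F^2 .$$
The first sum equals $\frac12\sum_{a,a'}\pi_a\pi_{a'}\|H_a-H_{a'}\|_F^2$. Hence $\mathbb E[\mathcal L_\pi1_{\mathcal G}]\le C\sigma^2(r^2R_\pi+rD_\pi)$.

The complement of $\mathcal G$ contributes at most $2\kappa^2rq_\varepsilon$. Write $q_\varepsilon=e^{-y}$, where $y\ge8\log N$ by (B). Since $r$, $R_*$ and $\log N$ are at most $N$,
$$q_\varepsilon\le(2/y)e^{-y/2}\le Cr\sigma^2R_*N^{-4}\log N\le C\sigma^2/N\le C\sigma^2D_\pi .\qquad∎$$

### 6.2. The Lower Bound

We use a version of Assouad's lemma [15] that allows part of the hypercube to be discarded.

**Lemma 6.1.** *Let $\mathcal S$ contain at least nine tenths of $\{\pm1\}^J$, and let each $S\in\mathcal S$ index a pair $(U(S),V(S))\in\mathcal M_2$. Suppose that neighbours in $\mathcal S$ give laws with Kullback–Leibler divergence at most $1/2$. Suppose also that, for some $\ell_j\ge0$,*
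$$\mathcal L_\pi(U(S'),U(S))\ge\sum_j\ell_j1_{S_j\ne S'_j}\qquad\text{for all }S,S'\in\mathcal S.$$
*Then $\mathfrak R_\pi\ge\frac1{320}\sum_j\ell_j$.*

*Proof.* Associate to an embedding $U$ the orthogonal projection onto the column space of the stacked blocks $\sqrt{\pi_a/n_a}\,U_a$. For an estimate, enlarge this space to dimension $r$ if needed, which can only reduce the loss. Let $\mathrm d$ be the Frobenius distance between projections. For a target in $\mathcal M_2$, we have $\mathrm d^2/8\le\mathcal L_\pi\le2\mathrm d^2$.

Let $\widehat S\in\mathcal S$ be closest to $\widehat U$ in $\mathrm d$. The triangle inequality gives $\mathcal L_\pi(\widehat U,U(S))\ge\frac1{64}\sum_j\ell_j1_{\widehat S_j\ne S_j}$.

For each $j$, at least four fifths of the pairs that differ only in coordinate $j$ lie in $\mathcal S$. On each such pair, the two probabilities of misestimating $S_j$ sum to at least $1/2$, by Pinsker's inequality. So the average error probability over $\mathcal S$ is at least $1/5$. ∎

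*Proof of Theorem (II).* Let $\iota_v$ consist of the first $r$ columns of the $n_v\times n_v$ identity.

*Alignment.* For $r\ge2$, consider the matrix units $E_{ij}$ with $i\le\lfloor r/2\rfloor<j$. For $r=1$, take the single unit $E_{11}$. These units commute, and there are at least $r^2/5$ of them.

Let $\phi_k$ be real functions on $Q_0$ that have unit energy and are uncorrelated under $\pi$. For an amplitude $\lambda\le\sigma/3$ and signs $S_{kij}$, set
$$\xi_v=\lambda\sum_{k,i,j}S_{kij}\phi_k(v)E_{ij},\qquad U_a=\sqrt{n_a}\,\iota_ae^{\xi_a},\qquad V_b=\sqrt{n_b}\,\iota_be^{-\xi_b^\top}.$$
Let $\mathcal S$ be the set where $\max_v\|\xi_v\|\le1/10$. These parameters lie in $\mathcal M_2$, and commutativity gives $U_aV_b^\top=\sqrt{c_e}\,\iota_ae^{\xi_a-\xi_b}\iota_b^\top$.

For matrices $X,X'$ of norm at most $1/5$, the exponential series gives
$$\tfrac34\|X-X'\|_F\le\|e^X-e^{X'}\|_F\le\tfrac54\|X-X'\|_F .$$
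So flipping one sign gives divergence at most $25\lambda^2/(8\sigma^2)\le1/2$. Write $\operatorname{Var}_\pi(X)=\frac12\sum_{a,a'}\pi_a\pi_{a'}\|X_a-X_{a'}\|_F^2$. Then
$$\mathcal L_\pi(U(S'),U(S))\ge e^{-1/5}\operatorname{Var}_\pi(e^{\xi-\xi'})\ge\lambda^2\sum_{k,i,j}\operatorname{Var}_\pi(\phi_k)\,1_{S_{kij}\ne S'_{kij}} .$$
Provided that $\mathcal S$ contains nine tenths of the cube, Lemma 6.1 gives
$$\mathfrak R_\pi\ge cr^2\lambda^2\sum_k\operatorname{Var}_\pi(\phi_k).\tag{12}$$

For part 2, use the single function $f/\sqrt{\mathcal E(f)}$ and the amplitude $\lambda=\min\{\sigma/3,\,c\sqrt{\mathcal E(f)/r}\}$. All the $\xi_v$ are then multiples of one sign matrix, by scalars at most $c/\sqrt r$. Fact A.1 shows that $\mathcal S$ is large enough, and (12) is the stated bound.

For part 1, take $\lambda=\sigma/3$. Let $(\phi_k)$ be an energy-orthonormal basis of the functions vanishing at $o$ that diagonalises $\operatorname{Var}_\pi$. Then $\sum_k\operatorname{Var}_\pi(\phi_k)=R_\pi/2$. For uniform signs, the entries of each $\xi_v$ are independent and sub-Gaussian with variance proxy at most $\sigma^2R_*$. By Fact A.1 and (B), with probability at least $9/10$,
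$$\max_v\|\xi_v\|\le C\sigma\sqrt{R_*(r+\log N)}\le1/10 .$$
Hence $\mathfrak R_\pi\ge c\,r^2\sigma^2R_\pi$.

*Individual samples.* Now take $V_b=\sqrt{n_b}\,\iota_b$ and $U_a=\sqrt{n_a}\binom I{B_a}$, where $B_a$ is an $(n_a-r)\times r$ matrix with entries $\pm\sigma/(2\sqrt{n_ad_a})$. Let $\mathcal S$ be the set where every $\|B_a\|\le1$. It contains nine tenths of the cube by Fact A.1, because $\sigma^2/d_a\le c_0$ and $\sigma^2\log N/(n_ad_a)\le c_0$.

Flipping one sign gives divergence exactly $1/2$. For every $H$,
$$\|H-I\|_F^2+\|B_a'H-B_a\|_F^2\ge\tfrac12\|B_a'-B_a\|_F^2 .$$
So Lemma 6.1 applies with weight $\pi_a\sigma^2/(2n_ad_a)$ for each of the $r(n_a-r)$ signs in group $a$. Since $n_a\ge2r$, we obtain $\mathfrak R_\pi\ge c\,r\sigma^2D_\pi$. Taking the larger of the two bounds proves part 1. ∎

## 7. Cluster Quilting

*Proof of Theorem (III).* In this section, constants may also depend on $L$, $\beta$ and $\gamma$. Split the data into independent copies $Y'$ and $Y''$, with noise variances $2\sigma^2/\gamma$ and $\sigma^2/(1-\gamma/2)$. The algorithm has three steps.

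1. From $Y'$, compute $\widehat U$ as in §6.1, and set $\widehat V_b=\sqrt{n_b}\,P_b\operatorname{Re}(x_b^{-\top})$.
2. Run a constant-factor approximation to $K$-means [6] on the rows of $\widehat U$, to obtain centres $\widehat\theta_k$.
3. Assign each sample of group $a$ to the $k$ for which $(\widehat V_b\widehat\theta_k)_{b\sim a}$ is nearest to its observed row of $Y''$.

Normalise $g_o=I$ as before, which leaves every $\Delta_a$ unchanged. Let $\Delta=\min_{k\ne l}|\theta_k-\theta_l|$. The bounds on singular values give $\sqrt r\le C\max_k|\theta_k|\le C\Delta$ and $\sqrt{d_a}\,\Delta\le C\Delta_a$.

Let $\mathcal G$ be the event of §6.1 at accuracy $\varepsilon$, intersected with the event that $\|\nu_a\|_F\le\varepsilon\sqrt{rn_a}$ for all $a$. By Gaussian concentration and (A), the latter fails with conditional probability at most $N\exp(-c\varepsilon^2/(\sigma^2R_*))$. So $\mathbb P(\mathcal G^c)\le N^{-10}$ when $c_0$ is small enough.

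On $\mathcal G$, equation (11) gives $\|\widehat U-U\|_F\le C\varepsilon\sqrt p\,\Delta$. The matrix $U$ is a feasible $K$-means solution, so the matrix of fitted centres obeys the same bound with a larger constant. Each cluster has at least $\beta p$ rows. Hence every $\theta_k$ has a fitted centre within $C\varepsilon\Delta$. For small $\varepsilon$ these centres are distinct, and we label them accordingly.

Next, $\widehat V_b=P_bP_b^\top V_b\operatorname{Re}(h_b^{-\top})$. So $\|\widehat V_b-V_b\|\le C\varepsilon\sqrt{n_b}$, by Lemma 2.1 and Theorem 2.3. It follows that, for all $a$ and $k$,
$$\Big(\sum_{b\sim a}|\widehat V_b\widehat\theta_k-V_b\theta_k|^2\Big)^{1/2}\le C\varepsilon\sqrt{d_a}\,\Delta\le C\varepsilon\Delta_a .$$

Suppose that a sample of group $a$ with label $k$ is assigned to $l\ne k$. Then its noise in $Y''$ has a component of at least $(\frac12-C\varepsilon)\Delta_a$ in the direction from the $k$-th estimated centroid to the $l$-th. This direction and the event $\mathcal G$ are independent of $Y''$. The conditional probability of the mistake is therefore at most
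$$\exp\Big(-(1-\gamma/2)(1-2C\varepsilon)^2\frac{\Delta_a^2}{8\sigma^2}\Big).$$
Choose $\varepsilon$ so that $(1-\gamma/2)(1-2C\varepsilon)^2\ge1-\gamma$. Summing over $l$ and averaging over the samples completes the proof. ∎

## Appendix A. Classical Results on Random Matrices and Networks

**Fact A.1** (see [17]). *An $m\times n$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt n+y$ with probability at least $1-e^{-y^2/2}$. If its entries are instead independent, centred and sub-Gaussian with variance proxy $\lambda^2$, then its norm is at most $C\lambda(\sqrt m+\sqrt n+y)$ with probability at least $1-2e^{-y^2}$.*

**Fact A.2** (see [11, Chapters 2 and 3]). *In a finite connected network:*

1. *Effective resistance is a metric, and it does not increase when conductances increase.*
2. *The effective conductance $\mathcal C(u,F)$ is the least energy of a function equal to $0$ at $u$ and to $1$ on $F$.*
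3. *The walk from $u$ hits $F$ before returning to $u$ with probability $\mathcal C(u,F)/\sum_{e\ni u}c_e$.*
4. *A unit current between two vertices carries at most one unit along each edge.*

The last tool is a form of the matrix martingale inequalities in [2, 14]. Complex Brownian motion is normalised by $\mathbb E|z_j(t)|^2=t$.

**Lemma A.3.** *Let $\mathcal K$ be a compact set containing $0$. Let $t_*$ be the exit time from $\mathcal K$ of a standard complex Brownian motion, capped at one. Suppose that $F$ is a holomorphic $m\times m$ matrix function near $\mathcal K$, whose derivative has row and column norms at most $\lambda$ on $\mathcal K$. Then*
$$\mathbb P\big(\|F(z(t_*))-F(0)\|\ge y\big)\le2m\,e^{-y^2/2\lambda^2}.$$
*If $m=1$, then also $\mathbb E|F(z(t_*))-F(0)|^2\le\lambda^2$.*

*Proof.* Since $F$ is holomorphic, Itô's formula has no second-order term:
$$X(t):=F(z(t\wedge t_*))-F(0)=\sum_j\int_0^{t\wedge t_*}\partial_jF\,dz_j .$$
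The scalar assertion is then the Itô isometry.

The Hermitian dilation $W=\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$ is an integral against real Brownian motions. Its coefficients $B_l$ satisfy
$$\sum_lB_l^2=\operatorname{diag}\Big(\sum_j\partial_jF(\partial_jF)^*,\ \sum_j(\partial_jF)^*\partial_jF\Big)\preceq\lambda^2I .$$
In an eigenbasis of $W$, the inequality $(e^x-e^{x'})/(x-x')\le(e^x+e^{x'})/2$ bounds the second derivative of $\operatorname{tr}e^{\theta W}$ in a direction $B$ by $\theta^2\operatorname{tr}(e^{\theta W}B^2)$. Itô's formula and Grönwall's inequality give $\mathbb E\operatorname{tr}e^{\theta W(1)}\le2m\,e^{\theta^2\lambda^2/2}$. Apply Markov's inequality with $\theta=y/\lambda^2$. ∎
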